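\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Plugin segmentation: a counterexample and a short proof\\ of the corrected oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Girard \cite{Gir} bounds the excess risk of a plugin segmentation of $N$ pixels by a multiple of $\psi/N$, where $\psi$ is the sum of a learning error, a bias and a penalty. We show that the theorem is false as stated: under its assumptions the sharp bound is $\sqrt{\psi/N}$. We then give a condition on single pixels that is necessary and sufficient for the bound $\psi/N$ to hold over all admissible models. The condition is automatic in Girard's Gaussian setting. Both upper bounds come from one short exponential moment computation, which uses no concentration inequality and no growth condition on $\psi$.
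\end{abstract}

\section{Introduction}

This article concerns binary segmentation. An image $X=(X_1,\dots,X_N)$ is observed, and a procedure $g=(g_1,\dots,g_N)$ guesses the label $Y_i\in\{0,1\}$ of every pixel from the whole image. Let $\pi_i=P(Y_i=0)$ and let $f_{ik}$ be the density of $X_i$ given $Y_i=k$. All densities and integrals refer to one dominating measure. Put
\[
p_i=\pi_if_{i0}+(1-\pi_i)f_{i1},\qquad \eta_i=(1-\pi_i)f_{i1}/p_i .
\]

\begin{assumption}\label{a:ind}
The $X_i$ are independent, and $P(Y_i=1\mid X)=\eta_i(X_i)$ for every $i$.
\end{assumption}

Girard words his first assumption as a pairwise independence, but he uses both of these properties: he treats the law of $X$ as a product, and his Bayes rule acts pixel by pixel. Our counterexamples have independent pairs $(X_i,Y_i)$, so they satisfy either wording.

The Bayes rule is $g_i^*=\ind\{\eta_i>1/2\}$. The excess risk $\Sg(g)$ is the expected proportion of pixels misclassified by $g$, minus the same quantity for $g^*$. Conditioning on $X$ gives
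\begin{equation}\label{eq:excess}
N\Sg(g)=\sum_{i=1}^N\E\big[\,|2\eta_i(X_i)-1|\,\ind\{g_i(X)\ne g_i^*(X_i)\}\big].
\end{equation}

\paragraph{The two step framework.}
A learning step supplies substitutes $\tilde f_{ik}$ for the densities $f_{ik}$. As in Girard's theorem, they are regarded as fixed. A weight $s\in[0,1]$ then defines a density and a rule at pixel $i$:
\[
q_{i,s}=s\tilde f_{i0}+(1-s)\tilde f_{i1},\qquad
g_{i,s}=\ind\{(1-s)\tilde f_{i1}>s\tilde f_{i0}\}.
\]
The segmentation step selects weights $\hat t\in[0,1]^N$ by penalized likelihood and returns $\hat g_i(X)=g_{i,\hat t_i}(X_i)$. The same image thus serves to choose the rule and to evaluate it.

\paragraph{Obtained rates of convergence.}
Theorem 1 of \cite{Gir} (we follow the arXiv version) asserts that $N\Sg(\hat g)\lesssim\psi$, with $\psi$ as in \eqref{eq:psi} below. It cannot be proved in its stated generality. Proposition \ref{p:counter} gives an example satisfying all its hypotheses in which $\psi\asymp N^{1/2}$ and $N\Sg(\hat g)\ge N^{3/4}/32$. We prove the following instead.
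\begin{itemize}
\item Under the original assumptions, $\Sg(\hat g)\lesssim\sqrt{\psi/N}$, and this order is sharp.
\item The original inequality, with the same estimator and the same $\psi$, holds under the one-pixel condition \eqref{eq:M}. This condition is also necessary.
\item Condition \eqref{eq:M} holds for Gaussian laws with a common covariance, which is the case Girard applies, and under two classical margin assumptions.
\end{itemize}

\paragraph{Earlier work.}
The estimator is due to Kolaczyk, Ju and Gopal \cite{KJG}. Girard first derives a deviation inequality for its Hellinger error. He then passes to the excess risk by a second theorem, which splits according to the number of wrong decisions. This route needs two auxiliary lemmas and two uses of the bounded difference inequality. We know of no later proof or correction.

Our argument replaces both stages by one. It is the Kraft--Jensen argument behind the resolvability bounds of Barron and Cover \cite{BC}, Li and Barron (see \cite{Li}) and Zhang \cite[Theorem 4.1]{Zha}, with the segmentation loss placed inside the exponential moment. The closest precedent we know for that step is the proof of \cite[Theorem 3.2]{Zha}, where a likelihood ratio is multiplied by a bounded function of the observation. The control of a weight by a Hellinger distance already appears in \cite{Gir}, and the $L_1$ bound for plugin rules is classical \cite[Chapter 2]{DGL}.

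The role of the margin in fast classification rates is well known \cite{MT,MN,AT}. For two known laws, Hannan and Van Ryzin \cite{HVR} obtained a compound regret of order $N^{-1/2}$ in general, and faster rates under continuity assumptions. Our counterexample is a standard Assouad cube, of the kind used in \cite{MN,AT}. The proofs below use only textbook facts.

\paragraph{Structure of the paper.}
Section \ref{s:main} states the main result, the counterexample and the converse. Section \ref{s:learn} lists cases where \eqref{eq:M} holds. The proofs are in Section \ref{s:proofs}, and that of the main result is entirely contained in Subsection \ref{s:mainproof}.

\section{Algorithm and main result}\label{s:main}

\subsection{Mixlet estimation}

Let $\M\subset[0,1]^N$ be finite and let $\pen:\M\to\R_+$. The selected weights are
\begin{equation}\label{eq:mle}
\hat t\in\operatorname*{argmax}_{t\in\M}\Big\{\sum_{i=1}^N\log q_{i,t_i}(X_i)-4\pen(t)\Big\}.
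\end{equation}

\begin{assumption}\label{a:kraft}
$\sum_{t\in\M}e^{-\pen(t)}\le1$.
\end{assumption}

\subsection{Theoretical result}

Write $\chi^2(f,f')=\int f^2/f'-1$ and $\KL(f,f')=\int f\log(f/f')$. The remaining assumptions of \cite{Gir} involve constants $c\in(0,1/2]$ and $C>0$, and are required for every $i$.

\begin{assumption}\label{a:sep}
$\|f_{i0}-f_{i1}\|_1\ge c$.
\end{assumption}
\begin{assumption}\label{a:weights}
$c\le\pi_i\le1-c$.
\end{assumption}
\begin{assumption}\label{a:chi}
$\chi^2(f_{i0},f_{i1})\le C$ and $\chi^2(f_{i1},f_{i0})\le C$.
\end{assumption}

With $\Omega(x)=|x-1|/(x+1)$, Girard's learning error at pixel $i$ is
\[
L_i=\E\,\Omega^2\Big(\frac{f_{i0}\tilde f_{i1}}{f_{i1}\tilde f_{i0}}(X_i)\Big)+D_{i0}+D_{i1},
\qquad
D_{ik}=\max_{l=0,1}\int f_{ik}\Big(\frac{f_{il}}{\tilde f_{il}}-1\Big)\ge0 .
\]
We take every $L_i$ to be finite, since the bounds are empty otherwise. Set
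\begin{equation}\label{eq:psi}
\psi=\sum_{i=1}^NL_i+\min_{r\in\M}\big\{\|r-\pi\|_1+\pen(r)\big\}.
\end{equation}
Girard's claim is that Assumptions \ref{a:ind}--\ref{a:chi} and the growth condition $Ne^{-N\psi}=O(\psi)$ imply $N\Sg(\hat g)\lesssim\psi$.

The loss and the excess risk of a \emph{fixed} weight $s$ at one pixel are
\[
\ell_i(s,x)=|2\eta_i(x)-1|\,\ind\{g_{i,s}(x)\ne g_i^*(x)\}\in[0,1],
\qquad \rho_i(s)=\E\,\ell_i(s,X_i).
\]
The missing hypothesis is that, for some $K\ge1$,
\begin{equation}\label{eq:M}
\rho_i(s)\le K\big((s-\pi_i)^2+L_i\big)\qquad\text{for all $i$ and all $s\in[0,1]$.}\tag{M}
\end{equation}
It involves neither the model, nor the penalty, nor the estimator.

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:ind}--\ref{a:chi} hold, and let $A=16(C+4)/c^2$.
\begin{enumerate}
\item[(i)] If \eqref{eq:M} holds, then $N\Sg(\hat g)\le AK\psi$.
\item[(ii)] In all cases, $\Sg(\hat g)\le4\sqrt{A\psi/N}$.
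\end{enumerate}
\end{theorem}

The next two results show that the order in (ii) and the hypothesis in (i) are the right ones.

\begin{proposition}\label{p:counter}
Divide $N=Bm$ independent pixels into $B$ blocks of size $m$. On $\{1,2,3\}$ take
\[
f_{i0}=\tilde f_{i0}=(\tfrac12,\tfrac14,\tfrac14),\qquad
f_{i1}=\tilde f_{i1}=(\tfrac14,\tfrac12,\tfrac14).
\]
Let $\mathcal C$ be the set of the $2^B$ vectors that are constant on each block, with values $\frac12\pm\frac1{4\sqrt m}$. For every procedure $g$ there is $\pi\in\mathcal C$ such that $\Sg(g)\ge\frac1{32}\sqrt{B/N}$.
\end{proposition}

Choose $\M=\mathcal C$ and $\pen\equiv B\log2$. Assumptions \ref{a:ind}--\ref{a:chi} hold with $c=1/4$ and $C=1$, all $L_i$ vanish, and $\psi=B\log2$. Hence (ii) is sharp up to a constant. For $B=m=\sqrt N$ we get
\[
\psi=\sqrt N\log2,\qquad N\Sg(\hat g)\ge N^{3/4}/32 .
\]
The growth condition holds, and it still holds if it is read with $\psi/N$ in place of $\psi$. This disproves Theorem 1 of \cite{Gir}.

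\begin{theorem}\label{t:conv}
Fix one pixel $(\pi_1,f_{10},f_{11},\tilde f_{10},\tilde f_{11})$ satisfying Assumptions \ref{a:sep}--\ref{a:chi}, and let the image consist of $N$ independent copies of it. Suppose that $N\Sg(\hat g)\le A'\psi$ for all large $N$ and all $(\M,\pen)$ that satisfy Assumption \ref{a:kraft} and $\psi\ge\sqrt N$. Then \eqref{eq:M} holds with $K=4(A'+1)/c^2$.
\end{theorem}

We add three comments.
\begin{itemize}
\item Take any class of pixels satisfying Assumptions \ref{a:sep}--\ref{a:chi}. Girard's inequality holds uniformly over images built from this class and over admissible models if and only if \eqref{eq:M} holds uniformly on the class. So Theorem \ref{t:main}(i) proves it for every class on which it is true.
\item Letting the constant depend on the law of a pixel does not rescue the original statement. On $[-1,1]$ take $f_{10}=\frac12-\frac{x^3}4$, $f_{11}=\frac12+\frac{x^3}4$, $\tilde f=f$ and $\pi_1=\frac12$. For $0<\varepsilon\le\frac14$,
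\[
\rho_1(\tfrac12+\varepsilon)=\int_0^{(4\varepsilon)^{1/3}}\frac{x^3}4\,dx=\frac{(4\varepsilon)^{4/3}}{16}.
\]
Thus \eqref{eq:M} fails, and Theorem \ref{t:conv} excludes every constant $A'$.
\item The original argument breaks in Step 1 of the proof of \cite[Theorem 3]{Gir}. A lower bound on $\sum_{i\in I}|2\eta_i(X_i)-1|$ is proved for a fixed set $I$, and is then used on the random set where $\hat g$ and $g^*$ disagree. That set selects pixels with small summands.
\end{itemize}

\subsection{The $d$-dimensional image}\label{s:image}

Let the pixels form a regular grid in $[0,1]^d$, with $d\ge2$. In the mixlet model, $t$ is constant on the cells of a recursive dyadic partition and takes its values in a regular grid of $\lfloor N^{3/2}\rfloor$ points. Each cell adds $\frac32\log N+\frac43\log2$ to the penalty, and Assumption \ref{a:kraft} holds \cite{KJG,Gir}.

The counterexample applies to this model too. If its $\sqrt N$ blocks are dyadic cubes, then $\psi\asymp\sqrt N\log N$, while $N\Sg(\hat g)\ge N^{3/4}/32$ for some $\pi\in\mathcal C$ if the minimizing partition uses order $\sqrt N$ cells. In general $1\le\psi=O(\sqrt N\log N)$ for every $\pi\in\mathcal C$, which already gives the printed growth condition and the contradiction.

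Now let $\pi$ sample a piecewise constant function whose discontinuities meet $O(h^{1-d})$ dyadic cubes of side $h$, for every dyadic $h$. Refining only these cubes down to side $h$ gives $O(h^{1-d})$ cells and a bias $O(Nh)$, as in \cite{KJG}. Taking $h\asymp(\log N/N)^{1/d}$ in Theorem \ref{t:main}(i) gives, under \eqref{eq:M},
\[
\Sg(\hat g)\lesssim\Big(\frac{\log N}N\Big)^{1/d}+\frac1N\sum_{i=1}^NL_i .
\]

\section{Handling the learning step}\label{s:learn}

\begin{proposition}\label{p:suff}
Under Assumptions \ref{a:sep}--\ref{a:chi}, condition \eqref{eq:M} holds in each of the following cases.
\begin{enumerate}
\item[(a)] At each pixel the two true laws and their two substitutes are Gaussian with a common covariance. Here $K$ depends only on $c$ and $C$, and not on the dimension.
\item[(b)] $\tilde f_{ik}=f_{ik}$ and $P(0<|2\eta_i(X_i)-1|\le v)\le Mv$ for all $i$, $k$ and $v>0$. Here $K=\max(1,M/c^2)$.
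\item[(c)] The substitutes are arbitrary, and $P(0<|2\eta_i(X_i)-1|<\gamma)=0$ for some $\gamma\in(0,1]$ and all $i$. Here $K=16/(\gamma c^2)$.
\end{enumerate}
\end{proposition}

Case (a) covers estimated means with a known covariance, which is the situation in \cite[Theorem 2]{Gir}. There the original inequality holds under Assumptions \ref{a:ind}--\ref{a:chi} alone. Cases (b) and (c) use the margin assumptions of \cite{MT,AT} and of \cite{MN}.

\section{Conclusion}

The assumptions of \cite{Gir} give the rate $\sqrt{\psi/N}$ and no better. The announced rate $\psi/N$ holds over all admissible models exactly under \eqref{eq:M}, and so the Gaussian case survives. We do not decide whether the particular rate $(\log N/N)^{1/d}$ of \cite[Corollary 1]{Gir} holds without \eqref{eq:M}. Theorem \ref{t:main}(ii) gives only its square root.

\section{Theoretical results}\label{s:proofs}

When a single pixel is discussed we drop the index $i$, so that $\pi$ is a number.

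\subsection{Proof of Theorem \ref{t:main}}\label{s:mainproof}

Both parts follow from one implication. For $a\ge0$ and $K\ge1$,
\begin{equation}\label{eq:general}
\rho_i(s)\le a+K\big((s-\pi_i)^2+L_i\big)\ \text{ for all } i,s
\quad\Longrightarrow\quad
\Sg(\hat g)\le2a+AK\psi/N .
\end{equation}
Assume the left side, and put $\lambda=c^2/(64K)$.

\medskip\noindent\textbf{Step 1: two bounds at one pixel.}
Since $\log x\le x-1$, Assumption \ref{a:chi} and the definition of $L$ give
\begin{equation}\label{eq:klcomp}
\KL(f_k,\tilde f_l)\le\int f_k\Big(\frac{f_k}{f_l}-1\Big)+\int f_k\Big(\frac{f_l}{\tilde f_l}-1\Big)\le C\,\ind\{k\ne l\}+L .
\end{equation}
Take labels $U,V$ with $P(U=0)=\pi$, $P(V=0)=s$ and $P(U\ne V)=|s-\pi|$. Then $p=\E f_U$ and $q_s=\E\tilde f_V$, so the joint convexity of $\KL$ gives
\begin{equation}\label{eq:kl}
\KL(p,q_s)\le C|s-\pi|+L .
\end{equation}

Next let $H^2=\int(\sqrt p-\sqrt{q_s})^2$. By Cauchy--Schwarz, $\|p-q_s\|_1\le2H$ and $\|f_k-\tilde f_k\|_1^2\le\chi^2(f_k,\tilde f_k)\le L$. With Assumption \ref{a:sep} this gives
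\[
c|s-\pi|\le\|sf_0+(1-s)f_1-p\|_1\le\sqrt L+2H .
\]
Hence $c^2((s-\pi)^2+L)\le8(H^2+L)$, and so $2\lambda\rho(s)\le2\lambda a+(H^2+L)/4$. Using $xy\le(x^2+y^2)/2$, and then $e^x\le1+2x$ on $[0,1]$, we obtain
\begin{equation}\label{eq:moment}
\begin{split}
\int e^{\lambda\ell(s,\cdot)}\Big(\frac{q_s}p\Big)^{1/4}p
&\le\frac12\int e^{2\lambda\ell(s,\cdot)}p+\frac12\int\sqrt{pq_s}\\
&\le1+2\lambda\rho(s)-\frac{H^2}4\le e^{2\lambda a+L/4}.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 2: summing over the model.}
Let
\[
W=\sum_{t\in\M}e^{-\pen(t)}\prod_{i=1}^Ne^{\lambda\ell_i(t_i,X_i)}\Big(\frac{q_{i,t_i}}{p_i}(X_i)\Big)^{1/4}.
\]
Independence, \eqref{eq:moment} and Assumption \ref{a:kraft} give $\log\E W\le2\lambda Na+\frac14\sum_iL_i$. Let $r$ attain the minimum in \eqref{eq:psi}. Keep only the term $t=\hat t$ in $W$, and compare $\hat t$ with $r$ by \eqref{eq:mle}:
\[
\lambda\sum_i\ell_i(\hat t_i,X_i)\le\log W+\frac14\sum_i\log\frac{p_i}{q_{i,r_i}}(X_i)+\pen(r).
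\]
Take expectations. By \eqref{eq:excess}, Jensen's inequality $\E\log W\le\log\E W$ and \eqref{eq:kl},
\[
\lambda N\Sg(\hat g)\le2\lambda Na+\frac12\sum_iL_i+\frac C4\|r-\pi\|_1+\pen(r)
\le2\lambda Na+\frac{C+4}4\,\psi .
\]
This proves \eqref{eq:general}. Part (i) is the case $a=0$.

\medskip\noindent\textbf{Step 3: part (ii).}
Put $u=(1-\pi)f_1-\pi f_0=(2\eta-1)p$ and $u_s=(1-s)\tilde f_1-s\tilde f_0$. Where $g_s\ne g^*$ we have $uu_s\le0$, hence $|u|\le|u-u_s|$. Also
\begin{equation}\label{eq:u}
u-u_s=(s-\pi)(f_0+f_1)+(1-s)(f_1-\tilde f_1)-s(f_0-\tilde f_0).
\end{equation}
Therefore, for every $K>0$,
\[
\rho(s)\le\|u-u_s\|_1\le2|s-\pi|+\sqrt L\le\frac2K+K\big((s-\pi)^2+L\big).
\]
By \eqref{eq:general}, $\Sg(\hat g)\le4/K+AK\psi/N$ for $K\ge1$. The same bound is trivial for $0<K<1$. Its infimum over $K>0$ is $4\sqrt{A\psi/N}$.\qed

\subsection{Proof of Proposition \ref{p:counter}}

Let $\varepsilon=1/(4\sqrt m)$. A pixel of weight $\frac12\pm\varepsilon$ has law $p_\pm=(\frac38\pm\frac\varepsilon4,\frac38\mp\frac\varepsilon4,\frac14)$, and
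\[
\KL(p_+,p_-)=\frac\varepsilon2\log\frac{3+2\varepsilon}{3-2\varepsilon}\le\frac{2\varepsilon^2}{3-2\varepsilon}\le\varepsilon^2 .
\]
By Pinsker's inequality, the total variation distance between $p_+^{\otimes(m-1)}$ and $p_-^{\otimes(m-1)}$ is at most $\sqrt{m\varepsilon^2/2}<\frac12$. Every test between these two laws, randomized or not, thus has average error probability at least $\frac14$.

Draw the signs of the blocks independently and uniformly, and fix $i$. The event $\{X_i=3\}$ has probability $\frac14$ and is independent of the signs and the other observations. On this event $\eta_i(X_i)=1-\pi_i$. So $|2\eta_i(X_i)-1|=2\varepsilon$, and $g_i^*(X_i)=1$ exactly when the block of $i$ has a minus sign. Only the other $m-1$ pixels of that block carry information on this sign. Hence $g_i(X)\ne g_i^*(X_i)$ with conditional probability at least $\frac14$. By \eqref{eq:excess}, the average of $\Sg(g)$ over $\pi\in\mathcal C$ is at least $\frac14\cdot2\varepsilon\cdot\frac14=\frac1{32}\sqrt{B/N}$.\qed

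\subsection{Proof of Theorem \ref{t:conv}}

If $|s-\pi|>c/2$, then $\rho(s)\le1\le4(s-\pi)^2/c^2$. So let $|s-\pi|\le c/2$, which gives $s(1-s)\ge c/4$. Let $J$ and $\tilde J$ be the joint laws of a label and an observation defined by $(\pi,f_0,f_1)$ and by $(s,\tilde f_0,\tilde f_1)$. The chain rule, the bound $\KL\le\chi^2$ for the labels, and \eqref{eq:klcomp} give
\begin{equation}\label{eq:joint}
\KL(p,q_s)\le\KL(J,\tilde J)\le\frac{(s-\pi)^2}{s(1-s)}+L\le\frac4c(s-\pi)^2+L=:\kappa .
\end{equation}

Fix $\delta>0$. Let $\M$ consist of the constant vectors $\mathbf s=(s,\dots,s)$ and $(\pi,\dots,\pi)$, with penalties $N\delta$ and $N(\kappa+2\delta)$ respectively. If $s=\pi$, keep only the first. For large $N$, Assumption \ref{a:kraft} holds and
\[
\sqrt N\le N\delta\le\psi\le N(L+\kappa+2\delta).
\]
When $s\ne\pi$, consider the criterion \eqref{eq:mle} at $\mathbf s$ minus its value at the other vector, divided by $N$. By the law of large numbers it converges to
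\[
\KL(p,q_\pi)-\KL(p,q_s)+4(\kappa+\delta)>0 .
\]
Thus $P(\hat t\ne\mathbf s)\to0$ in all cases. Since $0\le\ell\le1$, we have $\Sg(\hat g)\ge\rho(s)-P(\hat t\ne\mathbf s)$. Letting $N\to\infty$ and then $\delta\to0$ yields
\[
\rho(s)\le A'(L+\kappa)\le\frac{4A'}c\big((s-\pi)^2+L\big),
\]
which proves the theorem.\qed

\subsection{Proof of Proposition \ref{p:suff}}

In (a) and (c) we may assume $|s-\pi|\le c/2$, as in the preceding proof.

\medskip\noindent(a) Assumption \ref{a:chi} and $L<\infty$ force the four Gaussian laws to have the same support. After an affine change of variables on that support, their covariance is the identity. Call the means $\mu_k$ and $\tilde\mu_k$, and let $\delta=\max_k|\tilde\mu_k-\mu_k|$. Two such laws whose means are at distance $\Delta$ have $\chi^2$ divergence $e^{\Delta^2}-1\ge\Delta^2$ and $L_1$ distance at most $\Delta$. Hence
\[
c\le|\mu_1-\mu_0|\le\sqrt C,\qquad\delta^2\le L .
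\]
If $\delta>c/4$, then $\rho(s)\le1\le16L/c^2$. Otherwise $w=\tilde\mu_1-\tilde\mu_0$ has norm at least $c/2$. With $\Phi$ the standard normal distribution function, the error probability of $g_s$ is
\[
F=\pi\Phi(z_0)+(1-\pi)\Phi(-z_1),\qquad
z_k=\frac1{|w|}\Big(\Big\langle w,\mu_k-\frac{\tilde\mu_0+\tilde\mu_1}2\Big\rangle+\log\frac{1-s}s\Big).
\]
This expression is invariant under isometries, so we may take $\mu_0=0$ and the other three means in $\R^3$. Then $F$ is one fixed smooth function of $(\pi,\mu_1,s,\tilde\mu_0,\tilde\mu_1)$ on a neighbourhood of the compact set
\[
c\le\pi\le1-c,\qquad c\le|\mu_1|\le\sqrt C,\qquad|s-\pi|\le c/2,\qquad\delta\le c/4 .
\]
Its second derivatives are bounded on this set in terms of $c$ and $C$. For fixed $(\pi,\mu_1)$, the section of the set is convex. On it $F$ attains its minimum, the Bayes risk, at the interior point $(s,\tilde\mu_0,\tilde\mu_1)=(\pi,0,\mu_1)$. The gradient in these variables vanishes there, so Taylor's formula gives $\rho(s)\le K((s-\pi)^2+\delta^2)$ with $K=K(c,C)$. Finally $\delta^2\le L$.

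\medskip\noindent(b) By \eqref{eq:u} and Assumption \ref{a:weights}, $|u-u_s|\le vp$ with $v=|s-\pi|/c$. So $|2\eta-1|\le v$ wherever $g_s\ne g^*$, and $\rho(s)\le Mv^2$.

\medskip\noindent(c) Put $\alpha^2=(1-\pi)f_1$, $\beta^2=\pi f_0$, $\tilde\alpha^2=(1-s)\tilde f_1$ and $\tilde\beta^2=s\tilde f_0$, with nonnegative roots. Where $g_s\ne g^*$ we have $(\alpha-\beta)(\tilde\alpha-\tilde\beta)\le0$. Almost everywhere on that set, therefore,
\[
\gamma\,\ell(s,\cdot)\,p\le(2\eta-1)^2p=\frac{(\alpha^2-\beta^2)^2}{\alpha^2+\beta^2}
\le2(\alpha-\beta)^2\le4(\alpha-\tilde\alpha)^2+4(\beta-\tilde\beta)^2 .
\]
The integral of the right side is four times the squared Hellinger distance between $J$ and $\tilde J$, which is at most $4\KL(J,\tilde J)$. By \eqref{eq:joint}, $\rho(s)\le4\kappa/\gamma$.\qed

\end{document}
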